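# Spurious cycles of the estimated conditional mode: a bandwidth threshold on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimates of the conditional mode at finitely many distinct points are known to be asymptotically normal and independent. We ask what these independent errors do when the estimate is iterated, as in recursive forecasting. The data are circle-valued, and are either i.i.d. pairs or consecutive states of a stationary Markov chain, with a smooth positive density. The conditional mode is unique and nondegenerate. It is assumed to be a circle diffeomorphism with rotation number of Roth type, so it has no periodic orbit.

For a smooth compactly supported kernel with two vanishing moments and bandwidth $h=n^{-\gamma+o(1)}$, the following hold with probability tending to one. If $0<\gamma<1/7$, the estimate is smoothly conjugate to an irrational rotation. If $1/7<\gamma<1/6$, it has attracting cycles of period $(nh^4)^{1/3+o(1)}$ and Lyapunov exponent $-(b+o(1))/(nh^6)$, with $b>0$ explicit. These cycles capture the forecasts from all starting points outside a set of vanishing measure.

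**Keywords:** kernel estimation, conditional mode, recursive forecasting, circle map, phase locking, Lyapunov exponent.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a stationary sample of pairs of points of the circle $\mathbb T=\mathbb R/\mathbb Z$, with joint density $f(x,y)$. Write $f(y|x)$ for the conditional density and $M(x)$ for its mode. Given a kernel $K$ and a bandwidth $h=h_n$, put

$$f_n(x,y)=\frac1{nh^2}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)K\Big(\frac{y-Y_i}h\Big),\qquad f_n(x,M_n(x))=\max_y f_n(x,y),$$

where differences are represented in $[-1/2,1/2)$. Whenever $g_n(x)=\int f_n(x,y)\,dy$ is positive, $M_n(x)$ is the mode of the usual estimate $f_n(x,y)/g_n(x)$ of $f(y|x)$.

For real-valued i.i.d. data, Samanta and Thavaneswaran [12] proved consistency and asymptotic normality of $M_n(x)$. The paper [1] treats strongly mixing data and finitely many distinct points, and obtains a normal limit with diagonal covariance matrix. Collomb, Härdle and Hassani [5] used the conditional mode for prediction. Uniform rates are given in [4] and [16].

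When $Y_i=X_{i+1}$, the recursive forecasts from $x$ are the iterates $M_n(x),M_n^2(x),\dots$. They evaluate the estimate at ever more distinct points, and [1] suggests that each new point brings an independent error. Can these errors produce a stable cycle that the true map does not have? Neither finite-dimensional limit laws nor uniform rates decide this.

We answer the question for quasi-periodic $M$, which is why we work on the circle. Under the assumptions of Section 2, $M_n\to M$ in $C^1$ for every bandwidth exponent $0<\gamma<1/6$. Nevertheless, the probability that $M_n$ has a cycle tends to zero for $\gamma<1/7$ and to one for $1/7<\gamma<1/6$. In the second case we also find the growth exponent of the period and the asymptotic rate of attraction. The bandwidths of [1] belong to the first case. We do not treat $\gamma=1/7$, $\gamma\ge1/6$, or general strongly mixing samples.

The threshold has a simple heuristic explanation. An orbit visits about $1/h$ points before it returns within $h$ of its start. The sum of $1/h$ independent errors of size $(nh^4)^{-1/2}$ exceeds $h$ when $nh^7$ is small.

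The closest work known to us is that of Müller-Bender, Kastner and Radons [10]. They report that frozen disorder suppresses quasi-periodicity in large random circle maps, but their maps are not statistical estimates. Whang and Linton [14] estimate Lyapunov exponents along the observed series, and not along orbits of the fitted map.

We borrow two ideas. Compositions of *independent* random circle maps contract and coalesce; see Malicet [8] and Norris and Turner [11]. Here one random map is used forever, so an additional closing argument is needed. In the other direction, most members of a family near the rotations have irrational rotation number, by Arnold [2] and Herman [6]. Our perturbation need not be small in $C^2$, so a preliminary normal form is needed.

## 2 Assumptions

**(A1)** The density $f$ is $C^\infty$ and strictly positive on $\mathbb T^2$, and one of the following holds:

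(i) the pairs $(X_i,Y_i)$ are i.i.d.;

(ii) $(X_i)$ is a stationary Markov chain and $Y_i=X_{i+1}$.

**(A2)** For each $x$, the maximizer $M(x)$ of $f(x,\cdot)$ is unique and $f^{(0,2)}(x,M(x))<0$, where $f^{(i,j)}=\partial_x^i\partial_y^jf$.

**(A3)** $M$ is an orientation-preserving diffeomorphism of $\mathbb T$. Its rotation number $\omega$ is of Roth type: for every $\varepsilon>0$,
$$\inf_{m\ge1}m^{1+\varepsilon}\langle m\omega\rangle>0,$$
where $\langle\cdot\rangle$ is the distance to the nearest integer.

**(A4)** $K$ is $C^\infty$, vanishes outside $[-1,1]$, and satisfies $\int K=1$ and $\int uK=\int u^2K=0$.

**(A5)** $h=n^{-\gamma+o(1)}$ with $0<\gamma<1/6$.

Almost every real number is of Roth type. For such $\omega$, the chain $X_{i+1}=X_i+\omega+e_i \pmod 1$ with i.i.d. centred von Mises errors satisfies (A1)–(A3).

Write $R_\alpha$ for rotation by $\alpha$ and $\rho$ for the rotation number. We use Poincaré's classical facts: if an orientation-preserving circle homeomorphism has a periodic point, then all its cycles have the same least period and every orbit converges to a cycle. We also use three published results.

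**(R1)** (Herman [7], Yoccoz [15].) A $C^\infty$ circle diffeomorphism with Diophantine rotation number is $C^\infty$ conjugate to a rotation. Thus $\Phi\circ M=R_\omega\circ\Phi$ for an orientation-preserving $C^\infty$ diffeomorphism $\Phi$, and $\Phi'$ is the invariant density of $M$.

**(R2)** (Moser [9], Herman [7].) Let $\mathcal D(c)=\{\alpha:\langle m\alpha\rangle\ge cm^{-2}\text{ for all }m\ge1\}$. There is an integer $r_0$ such that for all $c,\varepsilon>0$ there is $\delta>0$ with the following property. If $G$ is a $C^\infty$ diffeomorphism, $\rho(G)=\alpha\in\mathcal D(c)$ and $\|G-R_\alpha\|_{C^{r_0}}\le\delta$, then $G=HR_\alpha H^{-1}$ for a $C^\infty$ diffeomorphism $H$ with $|H'-1|\le\varepsilon$.

**(R3)** Under (A1), the triples $(X_i,Y_i,Y_{i+1})$ are geometrically $\varphi$-mixing, by Doeblin's condition. Shao's Rosenthal inequality [13] therefore gives the following. If $W_i=W(X_i,Y_i,Y_{i+1})$, $|W_i|\le\sigma$ and $nEW_i^2\le\sigma^2$, then
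$$E\Big|\sum_{i\le n}(W_i-EW_i)\Big|^p\le C_p\sigma^p\qquad(p\ge2).$$

The following notation is used throughout:
$$s=(nh^4)^{-1/2},\qquad \eta=s/h=(nh^6)^{-1/2},\qquad \|\phi\|_r=\max_{|\nu|\le r}h^{|\nu|}\sup|\partial^\nu\phi|.$$
An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. We write $U\lesssim a$ if $|U|\le\lambda_na$ for a nonrandom $\lambda_n=n^{o(1)}$, uniformly in the points and arcs involved. The constants $c,C>0$ may change from line to line.

The conjugated estimate is
$$T=\Phi\circ M_n\circ\Phi^{-1},\qquad T(\theta)=\theta+\omega+\xi(\theta).$$
Finally, define a positive continuous function $w$ and a constant $b$ by
$$w(\Phi(x))=\frac{f(x,M(x))}{f^{(0,2)}(x,M(x))^2}\left\{\frac{(\int K'^2)^2}{M'(x)^2}+\int K^2\int K''^2\right\},\qquad b=\frac12\int_{\mathbb T}w(\theta)\,d\theta. \tag{1}$$

## 3 Main Results

Assumptions (A1)–(A5) are in force throughout. Lemmas 1 and 2 describe the estimate. Lemmas 3 and 4 are used when $\gamma>1/7$, and Lemmas 5 and 6 when $\gamma<1/7$. The main theorem follows them.

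We first choose a conditioning that makes the errors at distinct points independent. Put $C_0=2+\max M'$ and $C_1=C_0(1+\max M')$. Call an index $i\le n$ *near* if $Y_i$ lies in
$$J_i=[M(X_i)-C_0h,\ M(X_i)+C_0h].$$
Only near indices contribute to $F=f_n^{(0,1)}$ on the band $\mathcal B=\{(x,y):|y-M(x)|\le h\}$.

Under (A1)(i), call every near index *free*. Under (A1)(ii), call $i$ free if it is near and $|X_{i+2}-M^2(X_i)|>C_1h$. Let $\mathcal G$ be generated by the set of free indices and by all variables except the free responses $Y_i$. Under (A1)(ii), the variables in question are $X_1,\dots,X_{n+2}$. A star denotes conditioning on $\mathcal G$. On $\mathcal B$, put
$$\bar F=E_*F,\qquad \tilde F=F-\bar F,$$
and let $\Psi(u,v)=K(u)K'(v)$.

**Lemma 1.** *Given $\mathcal G$, the free responses are independent, and $Y_i$ has density $(1+O(h))/|J_i|$ on $J_i$. Outside a negligible event, for every fixed $r$,*
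$$\|f_n-Ef_n\|_r\lesssim hs,\qquad \|\tilde F\|_r\lesssim s,\qquad \|\bar F-f^{(0,1)}\|_r\lesssim s\sqrt h+h^3, \tag{2}$$
*the last two norms being taken on $\mathcal B$. Also, for $z,z'\in\mathcal B$ and $|\nu|,|\nu'|\le2$,*
$$\frac{h^{|\nu|+|\nu'|}}{s^2}\operatorname{Cov}_*\big(\partial^\nu\tilde F(z),\partial^{\nu'}\tilde F(z')\big)-f(z)\int\partial^\nu\Psi(\zeta)\,\partial^{\nu'}\Psi\Big(\zeta+\frac{z'-z}h\Big)d\zeta\ \lesssim\ h. \tag{3}$$

**Proof.** The first assertion is clear under (A1)(i). Under (A1)(ii), if $i$ and $i+1$ are both near, then $|X_{i+2}-M^2(X_i)|\le C_1h$, so $i$ is not free.

Suppose that $i$ is free, and move $X_{i+1}$ within $J_i$. Throughout the move, $i$ is free, $i+1$ is not near, and $i-1$ is not free. No other index is affected. Hence free indices are never adjacent, and given $\mathcal G$ the free responses range over the product of the $J_i$. By the Markov property they are independent, with densities proportional to $f(y|X_i)f(X_{i+2}|y)$. These functions are smooth and positive, which proves the assertion.

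The bound on $f_n-Ef_n$ at a fixed point follows from (R3) with $\sigma=C(nh^2)^{-1/2}=Chs$.

At a point $z=(x,y)\in\mathcal B$, $h^{|\nu|}\partial^\nu\bar F(z)$ is a sum of functions of $(X_i,Y_i,Y_{i+1})$. Its nonzero terms are of two kinds.

- A near index that is not free contributes $O((nh^3)^{-1})$. This happens with probability $O(h^3)$, since three consecutive states must lie in given arcs of length $O(h)$.
- A free index contributes with probability $O(h^2)$, and its contribution is $O(h(nh^3)^{-1})$. Indeed, every derivative of $K$ integrates to zero, and $[y-h,y+h]\subset J_i$ when $|x-X_i|\le h$.

So (R3) applies with $\sigma=C(nh^3)^{-1/2}=Cs\sqrt h$. By (A4), $EF-f^{(0,1)}=O(h^3)$ in every $C^r$. This gives the bound on $\bar F$, and the bound on $\tilde F=(F-EF)-(\bar F-EF)$ follows.

The covariance in (3), multiplied by $h^{|\nu|+|\nu'|}$, is a sum of terms bounded by $C(nh^3)^{-2}$, each nonzero with probability $O(h^2)$. By (R3) it differs from its mean by $\lesssim s^2(nh^2)^{-1/2}\le s^2h$. In the mean, restoring the indices that are not free costs $O(s^2h)$, and dropping the products of conditional means costs $O(s^2h^2)$. A change of variables now gives (3).

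All these sums have Lipschitz constants bounded by powers of $n$. A union bound over a grid therefore makes the estimates uniform. By a diagonal argument, one negligible event and one sequence $\lambda_n$ serve for all $r\le r_n$, where $r_n\to\infty$ slowly. ∎

The linear part of the error is
$$L(x)=-\frac{\Phi'(M(x))}{f^{(0,2)}(x,M(x))}\,\tilde F(x,M(x)).$$

**Lemma 2.** *Outside a negligible event, $M_n$ is an orientation-preserving $C^\infty$ diffeomorphism, and for every fixed $r$,*
$$\|\xi\|_r\lesssim s+h^3,\qquad \|\xi\circ\Phi-L\|_r\lesssim s\sqrt h+s\eta+h^3. \tag{4}$$
*Moreover, the Fourier coefficients of $\xi$ satisfy*
$$\sup_{m\in\mathbb Z}|\hat\xi(m)|\lesssim s\sqrt h+s\eta+h^3. \tag{5}$$

**Proof.** Put $x=x_0+hu$ and $y=M(x)+hv$ with $|v|\le1$, and write $h^{-1}F=F_0+F_1$, where $F_0=h^{-1}f^{(0,1)}$. As a function of $(u,v)$, $F_0$ vanishes at $v=0$, has bounded derivatives of all orders, and satisfies $\partial_vF_0\le-c$. By the first bound in (2) and the bias bound, every $C^r$ norm of $F_1$ is $\lesssim\eta+h^2$.

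Hence $F(x,\cdot)$ decreases strictly across the band and has exactly one zero $v(u)$ there. Implicit differentiation and Taylor's formula give, in every $C^r$ norm,
$$v\lesssim\eta+h^2,\qquad v+\frac{F_1(u,0)}{\partial_vF_0(u,0)}\lesssim(\eta+h^2)^2 .$$
Since $f_n\to f$ in $C^2$, (A2) and compactness show that this zero is the unique maximizer of $f_n(x,\cdot)$. Return to $(x,y)$, apply $\Phi$, and use the last bound in (2). This gives (4). In particular $\xi'\to0$ uniformly, so $M_n$ is a diffeomorphism.

A Fourier coefficient of $L\circ\Phi^{-1}$ is a centred sum of terms bounded by $C(nh^2)^{-1}$, each nonzero with probability $O(h)$. By (R3) it is $\lesssim s\sqrt h$, simultaneously for $|m|\le n$. For $|m|>n$ we have $|\hat\xi(m)|\le\sup|\xi'|/n\le 1/n$. Together with (4), this proves (5). ∎

**Lemma 3.** *Let $\gamma>1/7$. For each arc $B$ of length between $h$ and $1/2$ there is a random smooth function $\xi_B$ on $B$, such that $P(\xi_B=\xi|_B\text{ for all }B)\to1$. On events $\Omega_n\in\mathcal G$ with $P(\Omega_n)\to1$, the following hold under $P_*$.*

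*(i) Functions $\xi_B$ on arcs at mutual distances greater than $2h\max\Phi'$ are independent.*

*(ii) $\|\xi_B\|_2\lesssim s$ surely, and $\|E_*\xi_B\|_1\lesssim s\sqrt h$.*

*(iii) Uniformly in $B$ and $\theta,\theta'\in B$,*
$$E_*\xi_B'(\theta)^2=\eta^2(w(\theta)+o(1)),\qquad E_*\{\xi_B(\theta)-\xi_B(\theta')\}^2\ge c\min(\eta^2|\theta-\theta'|^2,s^2).$$

**Proof.** Here $s\ge h^{3/2}$, so $h^3\le s\sqrt h$. Let $\Omega_n$ be the event on which (3) and the last bound in (2) hold, and
$$P_*(\|\tilde F\|_{r_n}>\lambda_ns)\le n^{-3}.$$
Then $P(\Omega_n)\to1$, by Lemma 1 and Markov's inequality.

Let $E_B$ be the event that $\|\tilde F\|_{r_n}\le\lambda_ns$ on the part of the band above $\Phi^{-1}(B)$. On $\Omega_n\cap E_B$, the proof of Lemma 2 provides a unique zero $y_n(x)$ of $F(x,\cdot)$ in that part of the band. Put $\xi_B(\Phi(x))=\Phi(y_n(x))-\Phi(M(x))$ on this event, and $\xi_B=0$ otherwise. On $\Omega_n\cap E_B$, the bounds (4) hold for $\xi_B$.

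Given $\mathcal G$, the function $\xi_B$ depends only on free responses whose $X_i$ is within $h$ of $\Phi^{-1}(B)$. This proves (i). We also have $\|\xi_B\|_r\lesssim s$ surely, for every fixed $r$.

To estimate the mean, fix $x$ and put $\zeta=1_{E_B}(y_n(x)-M(x))$. Then $|\zeta|\le t_0$ for a nonrandom $t_0\lesssim s$. By monotonicity of $F(x,\cdot)$, for $|t|\le t_0$,
$$P_*(\zeta\le t)=P_*\{\tilde F(x,M(x)+t)\le-\bar F(x,M(x)+t)\}+O(n^{-3}).$$
The threshold on the right is $t|f^{(0,2)}(x,M(x))|$, up to an error $\lesssim s\sqrt h$. By (3), the conditional variance of $\tilde F$ is $s^2f(x,M(x))\int\Psi^2$, up to a relative error $\lesssim h$. Its independent summands are bounded by $C(nh^3)^{-1}\le Csh$. The Berry–Esseen theorem gives
$$P_*(\zeta\le t)-\mathcal N\Big(\frac t{s\sigma(x)}\Big)\lesssim\sqrt h,\qquad \sigma(x)^2=\frac{f(x,M(x))\int\Psi^2}{f^{(0,2)}(x,M(x))^2},$$
where $\mathcal N$ is the standard normal distribution function.

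Integration over $[-t_0,t_0]$ and the symmetry of the normal law give $E_*\zeta\lesssim s\sqrt h$. Since $t_0^2\lesssim s\sqrt h$, we obtain $\|E_*\xi_B\|_0\lesssim s\sqrt h$. The interpolation inequality $\|\phi\|_1\le C_r\|\phi\|_0^{1-1/r}\|\phi\|_r^{1/r}$, with $r$ arbitrarily large, completes (ii).

For (iii), the remainder in (4) is $o(s)$ in $\|\cdot\|_1$. The event $E_B^c$ is harmless, because $P_*(E_B^c)\le n^{-3}$ and $|L|+|L'|\le Ch^{-4}$. So we may replace $\xi_B\circ\Phi$ by $L$. Use (3), $\int KK'=0$ and $\Phi'(M(x))M'(x)=\Phi'(x)$ to get
$$E_*L'(x)^2=\eta^2\{\Phi'(x)^2w(\Phi(x))+o(1)\},\qquad E_*L''(x)^2\le C\eta^2/h^2 .$$
This proves the first statement. By Taylor's formula it also proves the second for $|x-x'|\le u_0h$, with $u_0>0$ small and fixed.

For $u_0h\le|x-x'|\le2h$, use (3) and the fact that the $L^2$ distance from $\Psi$ to its translates by vectors of length at least $u_0$ is bounded below. For $|x-x'|>2h$, the two values of $L$ are independent, with variances at least $cs^2$. ∎

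For $\gamma>1/7$, put $Q=(nh^4)^{1/3}=s^{-2/3}$. Then $Qh=(nh^7)^{1/3}\to0$ and $Q\eta^2=(nh^7)^{-2/3}$. Fix $0<\varepsilon<1/20$ so small that $Q\eta^2\ge n^{4\varepsilon}$ for large $n$, and set
$$k=\lfloor Qn^{-\varepsilon}\rfloor,\qquad d=1/Q,\qquad \delta=\exp(-n^\varepsilon).$$
By (A3), for large $n$,
$$\langle m\omega\rangle\ge n^{\varepsilon/2}d\qquad(1\le m\le2k+2). \tag{6}$$

Given $\theta_0$, let $B_j$ be the arc of radius $4d$ about $\theta_0+j\omega$, and put
$$T_j(\theta)=\theta+\omega+\xi_{B_j}(\theta),\qquad 0\le j\le2k+1.$$
By (6) and $h=o(d)$, these maps are independent under $P_*$. For a fixed $j_0\le k+1$, write $S_m=T_{j_0+m-1}\circ\dots\circ T_{j_0}$.

**Lemma 4.** *Let the point $\theta$, and the arc $I$ of length $3/n$, lie within $2d$ of the centre of $B_{j_0}$. The following hold under $P_*$, uniformly on $\Omega_n$ and in these choices.*

*(i) Outside a negligible event, $|S_m(\theta)-\theta-m\omega|\le d$ for all $m\le k+1$.*

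*(ii) Outside a negligible event, $\log S_k'=-(b+o(1))k\eta^2$ throughout $[\theta-\delta,\theta+\delta]$.*

*(iii) For $m\in\{k,k+1\}$, the probability that an endpoint of $I$ violates (i), or that $|S_m(I)|>\delta$, is at most $\pi_n=CQn^{5\varepsilon/2-1}$.*

**Proof.** Stop each orbit when it first violates the inequality in (i). Until then it lies in the arcs $B_j$.

(i) By Lemma 3(ii), the increments of the displacement are $\lesssim s$. Their conditional means add up to $\lesssim ks\sqrt h\le s\sqrt k$. Since $s\sqrt k\le n^{-\varepsilon/2}d$, Azuma's inequality proves (i).

(ii) Both $\eta\sqrt h$ and $\eta^3$ are smaller than $\eta^2$ by a power of $n$. Lemma 3 therefore gives
$$E_*\log\{1+\xi_B'(\theta)\}=-\tfrac12\eta^2\{w(\theta)+o(1)\}.$$
The increments of $\log S_m'(\theta)$ are $\lesssim\eta$. By Azuma's inequality, outside a negligible event, for all $m\le k$,
$$\Big|\log S_m'(\theta)+\frac{\eta^2}2\sum_{j<m}\{w(S_j\theta)+o(1)\}\Big|\le n^{\varepsilon/4}\eta\sqrt m .$$
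At $m=k$ the right side is $o(k\eta^2)$. Part (i) and equidistribution of $j\omega$ now give (ii) at the point $\theta$.

Since $w\ge c$, the same inequality gives $\log S_m'(\theta)\le Cn^{\varepsilon/2}$ for all $m\le k$. By induction, an orbit starting within $\delta$ of $\theta$ stays within $2\delta\exp(Cn^{\varepsilon/2})$ of the orbit of $\theta$, and the two logarithmic derivatives differ by $o(1)$. Here we use that $k$ and $\sup|\xi_{B_j}''|$ are bounded by powers of $n$.

(iii) Put $D_j=|S_j(I)|$ and $D^*=s\sqrt k\,n^{-\varepsilon}$. Then $D^*\ge h$ and $1/D^*\le CQn^{3\varepsilon/2}$. Write $D_{j+1}=D_j(1+\Delta_j)$ and $\sigma_j=\min(\eta,s/D_j)$. Conditionally on the earlier maps, Lemma 3 gives
$$|\Delta_j|\le\tfrac12,\qquad E\Delta_j\lesssim\sigma_j\sqrt h,\qquad E\Delta_j^2\ge c\sigma_j^2 .$$
As long as $D_j\le D^*$, we have $\sigma_j\ge n^\varepsilon k^{-1/2}\ge n^\varepsilon\sqrt h$. With $\beta=1-\varepsilon$, strict concavity then yields
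$$E(1+\Delta_j)^\beta\le1-c\sigma_j^2\le1-cn^{2\varepsilon}/k .$$

Thus the stopped process $D_j^\beta$ is a supermartingale. The probability that $D_j$ ever exceeds $D^*$ is at most $(3/(nD^*))^\beta\le CQn^{5\varepsilon/2-1}$. The probability that the process is not stopped and yet $D_m>\delta$ is at most $\delta^{-\beta}\exp(-cn^{2\varepsilon})$, which is negligible. ∎

The next two lemmas are deterministic. They concern smooth maps $T=\mathrm{id}+\omega+\xi$, depending on $n$, such that for some fixed $0<\kappa\le1/4$,
$$\sup_m|\hat\xi(m)|\le h^{2+\kappa},\qquad \|\xi\|_r\le h^{5/4}\quad\text{for every } r \text{ and all } n\ge n_0(r). \tag{7}$$

**Lemma 5.** *Assume (7). For every $r$ and all large $n$, we have $|\rho(T)-\omega|\le h^{2+\kappa/2}$, and there is a smooth diffeomorphism $H$ with*
$$|H'-1|\le h^{\kappa/2},\qquad |H''|\le1/h,\qquad \|H^{-1}TH-R_{\rho(T)}\|_{C^r}\le n^{-4}.$$

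**Proof.** Put $\nu=\kappa/10$ and $N=\lfloor h^{-1-\nu}\rfloor$. Let $\xi_N$ be the Fourier sum of $\xi$ over $|m|\le N$. By the second bound in (7), every $C^r$ norm of $\xi-\xi_N$ decays faster than any power of $h$.

Fix a large integer $p$, and let $\Pi$ be the projection onto the frequencies $|m|\le pN$. We solve
$$u(\theta+\alpha)-u(\theta)+\alpha-\omega=\Pi[\xi_N\circ(\mathrm{id}+u)](\theta) \tag{8}$$
for a number $\alpha$ and a real trigonometric polynomial $u$ of degree at most $pN$ and mean zero.

Use the submultiplicative weight $\chi_m=h^{-\nu|m|/N}$ and the algebra norm $[u]=\sum_m\chi_m|\hat u(m)|$. Consider the compact convex set of pairs with
$$|\alpha-\omega|\le3h^{2+\kappa-\nu},\qquad 2\pi N[u]\le h^{\kappa/2}.$$
On this set, expand $\xi_N\circ(\mathrm{id}+u)=\sum_{l\ge0}\xi_N^{(l)}u^l/l!$. Its Fourier coefficients $c_m$ satisfy
$$\chi_m|c_m|\le h^{2+\kappa-\nu}\sum_{l\ge0}\frac{(2\pi N[u])^l}{l!}\le3h^{2+\kappa-\nu}. \tag{9}$$

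Map $(\alpha,u)$ to $(\omega+c_0,u_1)$, where
$$\hat u_1(m)=\frac{c_m}{e^{2\pi im\alpha}-1},\qquad 0<|m|\le pN.$$
By (A3), the points $m\omega$ with $|m|\le pN$ are $N^{-1-o(1)}$-separated on the circle. Hence, for $0<|m|\le pN$,
$$\langle m\alpha\rangle\ge\tfrac12\langle m\omega\rangle,\qquad\text{and}\qquad \sum_{0<|m|\le pN}\langle m\omega\rangle^{-1}\le N^{1+o(1)}.$$
It follows that $2\pi N[u_1]\le h^{\kappa-3\nu-o(1)}\le h^{\kappa/2}$. The set is thus mapped continuously into itself, and Brouwer's theorem gives a solution of (8).

Put $H=\mathrm{id}+u$. Since $(|m|/N)^l\le l!\,\chi_m$ for large $n$,
$$\sup|u^{(l)}|\le l!\,(2\pi N)^{l-1}h^{\kappa/2}.$$
This gives the bounds on $H'$ and $H''$. It also bounds each derivative of $H^{\pm1}$ by a power of $1/h$ that does not depend on $p$. By (8),
$$T\circ H-H\circ R_\alpha=(\xi-\xi_N)\circ H+(1-\Pi)[\xi_N\circ H].$$
By (9), the last term has $C^r$ norm $O(N^{r+1}h^{\nu p})$. For $p$ large we obtain $\|H^{-1}TH-R_\alpha\|_{C^r}\le n^{-5}$. Then $|\rho(T)-\alpha|\le n^{-5}$, and the lemma follows. ∎

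**Lemma 6.** *Let $(T_t)_{0\le t\le1}$ be a smooth family satisfying (7) uniformly in $t$, with $\partial_tT_t=a\phi_t$ and $a=(nh^3)^{-1}$. Suppose that all $\phi_t$ vanish outside one arc of length $Ch$, and that*
$$\|\phi_t\|_1+\sup|\partial_t\phi_t|\le C,\qquad \int\phi_t\ge ch .$$
*Fix $\varepsilon>0$. Then, for $t$ in a set of Lebesgue measure tending to one, $T_t=HR_\alpha H^{-1}$ with $\alpha$ irrational, $H$ a smooth diffeomorphism, and $|H'-1|\le\varepsilon$.*

**Proof.** Write $\rho(t)=\rho(T_t)$ and $V(t)=a\int\phi_t$, so that $cah\le V(t)\le Cah$. We first show that
$$\rho(1)-\rho(0)=(1+o(1))\int_0^1V(t)\,dt. \tag{10}$$

Let $\tau=n^{-2}$, and take $H$ from Lemma 5 for $T_t$. Then
$$H^{-1}T_{t+\tau}H=\mathrm{id}+\rho(t)+\tau a\psi+O(n^{-4}),\qquad \psi=\{(H^{-1})'\circ T_t\circ H\}\,(\phi_t\circ H).$$
The function $\psi$ has total variation $O(1)$, and
$$\int\psi=\int\phi_t+O(h\sup|H'-1|). \tag{11}$$

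By (A3), $\omega$ has a continued fraction convergent with denominator $q=h^{-1-\kappa/8+o(1)}$. Since $qh^{2+\kappa/2}=o(1/q)$, any $q$ consecutive points of an orbit of $H^{-1}T_{t+\tau}H$ lie within $2/q$ of $q$ equally spaced points. The average of $\psi$ over them is therefore $\int\psi+O(1/q)=\int\phi_t+o(h)$. Hence
$$\rho(t+\tau)-\rho(t)=\tau V(t)(1+o(1))$$
uniformly in $t$. Summing over $n^2$ steps proves (10).

Now fix a small $\varepsilon'\le\varepsilon/2$. Choose $c'$ so that $\mathcal D(c')$ has measure at least $1-\varepsilon'$ in each unit interval, and put
$$E=\{t:n^2\rho(t)\in\mathcal D(c')\}.$$
For $t\in E$, let $G=H^{-1}T_tH$, with $H$ from Lemma 5 for $r=r_0$. The chain rule gives $\|G^{n^2}-R_{n^2\rho(t)}\|_{C^{r_0}}=O(n^{-2})$.

By (R2), $H_1^{-1}G^{n^2}H_1$ is an irrational rotation for some smooth $H_1$ with $|H_1'-1|\le\varepsilon'$. The map $H_1^{-1}GH_1$ commutes with this rotation, so it is itself a rotation. Thus $H\circ H_1$ conjugates $T_t$ to $R_{\rho(t)}$, and its derivative is within $2\varepsilon'$ of one.

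It remains to show that $E$ is large; we follow Herman [6]. Repeat the expansion above with the exact conjugacy $H\circ H_1$, for fixed $n$. Let $\tau\to0$ for a fixed number of iterates, and then use unique ergodicity. This shows that $\rho$ is differentiable at each $t\in E$, with $\rho'(t)=a\int\psi$, which is Brunovský's formula [3]. By (11), $|\rho'(t)|\le(1+C\varepsilon')V(t)$ on $E$. Therefore
$$|\rho(E)|\le\int_E|\rho'|\le(1+C\varepsilon')\int_EV .$$

On the other hand, $\rho(E)$ contains $[\rho(0),\rho(1)]\cap n^{-2}\mathcal D(c')$. Since $n^2ah\to\infty$, (10) gives
$$|\rho(E)|\ge(1-\varepsilon'-o(1))\int_0^1V.$$
The two bounds imply $|[0,1]\setminus E|\le C\varepsilon'+o(1)$. As $\varepsilon'$ is arbitrary, the proof is complete. ∎

We can now state and prove the main result.

**Theorem 1.** *Assume (A1)–(A5) and fix $\varepsilon>0$. With probability tending to one, $M_n$ is an orientation-preserving smooth diffeomorphism with the following properties.*

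*(i) If $0<\gamma<1/7$, then $M_n$ is smoothly conjugate to an irrational rotation. In particular, it has no periodic orbit, and every orbit has Lyapunov exponent zero. Its unique invariant probability has a density uniformly within $\varepsilon$ of $\Phi'$.*

*(ii) If $1/7<\gamma<1/6$, then $M_n$ has periodic orbits, and their common least period $q_n$ satisfies*
$$n^{-\varepsilon}(nh^4)^{1/3}\le q_n\le n^{\varepsilon}(nh^4)^{1/3}.$$
*For all $x$ outside a set of Lebesgue measure at most $n^{-1/2}$, the forecasts $M_n^j(x)$ converge to an attracting cycle as $j\to\infty$, and, with $b$ as in (1),*
$$\Big|\,nh^6\lim_{j\to\infty}\frac1j\log(M_n^j)'(x)+b\,\Big|\le\varepsilon .$$

**Proof.** By Lemma 2, it suffices to study the diffeomorphism $T$.

(i) We have $s\sqrt h=h^2(nh^7)^{-1/2}$ and $s\eta=h^2(nh^7)^{-1}$. So Lemma 2 gives (7), for some $\kappa>0$, outside a negligible event. We obtain a one-parameter family by moving a single response.

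The function
$$\Lambda_x(v)=\int K(u)K(M'(x)u-v)\,du$$
has integral one and vanishes for $|v|\ge C_0-1$, so its second derivative is negative somewhere. By continuity, there are a fixed arc $A$ and an interval $[v_0,v_1]\subset(-C_0,C_0)$ such that $\Lambda_x''(v)\le-c$ on $A\times[v_0,v_1]$.

Let $i$ be the first free index with $X_i\in A$ and $(Y_i-M(X_i))/h\in[v_0,v_1]$. The number of such indices has mean of order $nh$, so by (R3) one exists with probability tending to one. Write
$$Y_i=M(X_i)+h\{v_0+t(v_1-v_0)\}.$$
Condition on $\mathcal G$, on $i$, and on all other free responses. By Lemma 1, $t$ then has density $1+O(h)$ on $[0,1]$.

Varying $t$ changes $f_n$ by $O((nh^2)^{-1})$ in each norm $\|\cdot\|_r$. So the first bounds in (2) and (4) persist along the resulting family $T_t$. On the band only the $i$th summand changes. Differentiating $F(x,M_n(x))=0$ gives $\partial_tT_t=a\phi_t$, where
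$$\phi_t(\Phi(x))=(v_1-v_0)\frac{\Phi'(M_n(x))}{f_n^{(0,2)}(x,M_n(x))}\,K\Big(\frac{x-X_i}h\Big)K''\Big(\frac{M_n(x)-Y_i}h\Big).$$

This formula and (2) give the support and derivative bounds required in Lemma 6. They also show that each Fourier coefficient changes by $O(a)=o(s\sqrt h)$, so (7) holds for all $t$ after a slight decrease of $\kappa$. Finally, $M_n-M=o(h)$ uniformly. With $v=(Y_i-M(X_i))/h$, it follows that
$$\int\phi_t=h(v_1-v_0)\left\{\frac{\Phi'(M(X_i))\,\Phi'(X_i)\,\Lambda_{X_i}''(v)}{f^{(0,2)}(X_i,M(X_i))}+o(1)\right\}\ge ch .$$

Lemma 6 now shows that, with probability tending to one, $T=HR_\alpha H^{-1}$ with $\alpha$ irrational and $|H'-1|$ below any prescribed bound. The invariant density of $M_n$ is $(H^{-1}\circ\Phi)'$. This proves (i).

(ii) We use the notation of Lemma 4, with $\varepsilon$ as small as required there. Divide the circle into $n$ closed cells of length $1/n$. For a cell $I$, let $I^+$ be its union with its two neighbours. For $m\in\{k,k+1\}$, call $I$ *$m$-good* if $|T^m(I^+)|\le\delta$. Let $W$ be the closed set
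$$W=\bigcup_{m\in\{k,k+1\}}\ \bigcup_{I\ m\text{-good}}T^m(I^+).$$
We claim that, with probability tending to one:

(a) $|T^m(\theta)-\theta-m\omega|\le2d$ for all $\theta$ and all $m\le k$;

(b) at most $Qn^{3\varepsilon}$ cells fail to be $k$-good;

(c) $\log(T^k)'=-(b+o(1))k\eta^2$ uniformly on $W$;

(d) every cell meeting $W$ is both $k$-good and $(k+1)$-good.

Group the cells into $O(Q)$ arcs $A$ of length at most $d$. For the cells of one arc $A$, and for their images, replace $T$ by the independent maps $T_j$ of Lemma 4, with $\theta_0$ the midpoint of $A$. In this model, also declare a cell not $m$-good if an endpoint of $I^+$ violates Lemma 4(i) within $m$ steps. By Lemmas 3 and 4(i), with probability tending to one these replacements change nothing, simultaneously for all $A$. We work under $P_*$ on $\Omega_n$.

Statement (a) follows from Lemma 4(i) at the endpoints of the cells, and monotonicity. Statement (b) follows from Lemma 4(iii) and Markov's inequality.

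Whether a cell is $m$-good, and where its image lies, are determined by $T_0,\dots,T_{m-1}$. The later maps are independent of these. So Lemma 4(ii) with $j_0=m$ applies to each of the at most $2n$ image arcs. This gives (c).

For (d) a union bound over all cells is too crude, and we use the fact that their images coalesce. Let $N_A$ be the number of cells of $A$ that are not $m$-good. The $m$-good cells of $A$ form at most $N_A+1$ runs of consecutive cells. The arcs $I^+$ of one run have a combined image that is an arc of length at most $n\delta<1/n$. This image meets at most two cells.

Given $T_0,\dots,T_{m-1}$, each of those cells fails to be good in one of the two senses with probability at most $2\pi_n$, by Lemma 4(iii). The probability that (d) fails is therefore at most
$$C\pi_n\sum_A(E_*N_A+1)\le C\pi_n(n\pi_n+Q)\le CQ^2n^{5\varepsilon-1}\longrightarrow0,$$
since $Q\le1/h\le n^{1/6}$. The claim is proved, and the rest of the argument is deterministic.

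*Existence of cycles.* By (d), $T^k(W)\subset W$ and $T^{k+1}(W)\subset W$. Let $\theta$ lie in a $k$-good cell. For $l\ge1$, let $I_l$ be a cell containing $T^{kl}(\theta)\in W$. Each $I_l$ is $k$-good. The arc $T^k(I_l^+)$ has length less than $1/n$ and meets $I_{l+1}$, so it lies in $I_{l+1}^+$. Some cell occurs twice. Hence an iterate of $T$ maps an arc into itself and has a fixed point.

*Attraction.* Let $q_n$ be the common least period of the cycles. The points $T^{kq_nl}(\theta)$ converge, as $l\to\infty$, to a periodic point $z$. This point belongs to $W$, since $W$ is closed. Every large integer is a nonnegative integer combination of $k$ and $k+1$, so the whole cycle of $z$ lies in $W$.

By (c), the Lyapunov exponent of this cycle is $-(b+o(1))\eta^2<0$. The cycle is therefore attracting, and $\theta$ has the same exponent. The exponent is unchanged by the conjugacy $\Phi$. By (b), the starting points $x$ not covered by this argument have measure at most $CQn^{3\varepsilon-1}\le n^{-1/2}$.

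*The period.* By (a) and (6), $T^m$ has no fixed point for $1\le m\le k$. Hence $q_n\ge k+1>Qn^{-\varepsilon}$.

For the upper bound, the cycle of $z$ cuts the circle into $q_n$ arcs. Suppose that one of them met only $k$-good cells. All its images under positive powers of $T^k$ would then lie in $W$, and by (c) their lengths would tend to zero. This is impossible, because $T^{kq_n}$ maps the arc onto itself.

So each of the $q_n$ arcs meets a cell that is not $k$-good. By (d), such a cell contains no point of the cycle, and so it meets only one of the arcs. Now (b) gives $q_n\le Qn^{3\varepsilon}$. Since $\varepsilon$ can be taken arbitrarily small, (ii) follows. ∎
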